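# A SHORT PROOF OF THE CENTRAL LIMIT THEOREM FOR PARTIALLY LINEAR REGRESSION WITH DISCRETE REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delgado and Mora showed that leave-one-out cell means give an asymptotically normal estimate of the slope in a partially linear model whose nonparametric regressors are discrete. Their result is for i.i.d. data with homoskedastic errors and a nonsingular residual design. We derive it from one variance identity and one matrix factorization, and replace their fourth moments by second moments. We also give direct proofs of their consistency theorem for cell means and, under smoothness, moment and bandwidth conditions, of their theorem for mixed regressors.

## 1. INTRODUCTION

The subject of this paper is the central limit theorem (CLT) of Delgado and Mora (1993, Theorem 2) for the semiparametric partially linear regression model with discrete regressors in its unknown part. We refer to that working paper as DM.

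Estimating the slope by regressing one set of nonparametric residuals on another goes back to Robinson (1988) and Speckman (1988). DM showed that cell means can replace smoothers when the regressors are discrete, even if the support is infinite; see also Delgado and Mora (1995). Their proof first verifies the conditions of Stone's (1977) universal consistency theorem, through three propositions and a lemma. It then splits the score into four sums and treats each separately, using consistency in fourth mean. The variance estimates are left to analogous arguments.

The proof given here needs neither Stone's theorem nor the splitting of the score. Let an observation that is alone in its cell serve as its own fitted value. Its residual is then zero, so trimming is automatic, and the weights form a symmetric stochastic matrix $W$. The variance of a mean shows that $W$ makes centred noise negligible. The whole error in the score is then controlled at once by the identity

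$$(\mathbf I-W)^2-\mathbf I=(W-2\mathbf I)W .$$

The only limit theorems used are dominated convergence, the i.i.d. law of large numbers and CLT, and Slutsky's lemma.

Section 2 describes the weights, Section 3 states the main theorem, and Section 4 treats mixed regressors. Theorems are numbered as in DM. All proofs are in the appendix, where that of Theorem 2 can be read without the other two.

## 2. CELL-MEAN WEIGHTS FOR DISCRETE REGRESSORS

Throughout, $1(\cdot)$ is an indicator, $\mathbf I$ is an identity matrix, and $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix. Bold letters stack observations, so $\boldsymbol\zeta$ has rows $\zeta_1',\dots,\zeta_n'$.

Let $(\zeta_i,Z_i)$, $i\ge1$, be i.i.d. copies of $(\zeta,Z)$, and assume that

$$Z\text{ takes values in a countable set }\mathcal D. \tag*{[2.1]}$$

Points of probability zero are discarded. A *cell* is the set of observations sharing a value of $Z$. With $0/0=0$, the leave-one-out estimate of $m_\zeta(Z_i)=E[\zeta_i|Z_i]$ from $n$ observations is

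$$\hat m_{\zeta i}=N_i^{-1}\sum_{j\ne i}1(Z_j=Z_i)\,\zeta_j,\qquad N_i=\sum_{j\ne i}1(Z_j=Z_i). \tag*{[2.2]}$$

Given $Z_1=z$, the strong law yields $N_1/n\to P(Z=z)>0$. Therefore

$$N_1\to\infty\quad\text{a.s.} \tag*{[2.3]}$$

This already gives DM's consistency theorem, with observation 1 as the evaluation point and the others as the sample. We record it, although it is not used later.

**THEOREM 1:** *If [2.1] holds and $E\|\zeta\|^r<\infty$ for some $r\ge1$, then*

$$E\|\hat m_{\zeta1}-m_\zeta(Z_1)\|^r\to0 .$$

PROOF: In the appendix. ∎

For the CLT we use the $n\times n$ matrix

$$W_{ij}=\begin{cases}1(j\ne i,\ Z_j=Z_i)/N_i&\text{if }N_i>0,\\ 1(j=i)&\text{if }N_i=0.\end{cases} \tag*{[2.4]}$$

Its entries are nonnegative and its rows sum to one. It is symmetric, because $N_i$ is constant on each cell. It also leaves unchanged every vector that is constant on cells.

## 3. THE PARTIALLY LINEAR MODEL WITH DISCRETE REGRESSORS

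Let $(Y_i,X_i,Z_i)$, $i\geq1$, be i.i.d. copies of $(Y,X,Z)$, with $Y\in\mathbb R$, $X\in\mathbb R^p$ and

$$Y=\beta'X+\theta(Z)+U,\qquad E[U|X,Z]=0, \tag*{[3.1]}$$

where $\theta$ is an unknown function. Put $V=X-m_X(Z)$ and assume

$$E[U^2|X,Z]=\sigma^2\in(0,\infty), \tag*{[3.2]}$$

$$E\|X\|^2<\infty,\qquad \Phi=E[VV']\text{ is positive definite}. \tag*{[3.3]}$$

Positivity of $\sigma^2$ is implicit in DM, whose statistic is studentized. With residuals $\hat\epsilon_{\zeta i}=\zeta_i-\hat m_{\zeta i}$ and trimming indicators $I_i=1(N_i>0)$, their estimates are

$$\hat\Phi=\frac1n\sum_i I_i\hat\epsilon_{Xi}\hat\epsilon_{Xi}',\qquad
\hat\beta=\hat\Phi^{-1}\frac1n\sum_i I_i\hat\epsilon_{Xi}\hat\epsilon_{Yi},\qquad
\hat\sigma^2=\frac1n\sum_i I_i(\hat\epsilon_{Yi}-\hat\beta'\hat\epsilon_{Xi})^2. \tag*{[3.4]}$$

Statistics may be defined arbitrarily when $\hat\Phi$ is singular or $\hat\sigma=0$. The proof shows that the probability of this event tends to zero.

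**THEOREM 2:** *If [2.1], [3.1], [3.2] and [3.3] hold, then $\hat\Phi\to_p\Phi$, $\hat\sigma^2\to_p\sigma^2$ and*

$$n^{1/2}\hat\sigma^{-1}\hat\Phi^{1/2}(\hat\beta-\beta)\to_d N(0,\mathbf I).$$

PROOF: In the appendix. ∎

This is DM's theorem, for the same estimates, without their conditions $EU^4<\infty$ and $E\|X\|^4<\infty$. Nothing is assumed about the decay of the cell probabilities, and $E[\|V\|^2|Z]$ may be unbounded.

The closest arguments in method are those for series estimates, by Donald and Newey (1994) and Cattaneo, Jansson and Newey (2018a, b). We borrow from that literature the practice of bounding remainders by their variances given the design. The use of a residual matrix $\mathbf I-W$ follows Speckman (1988). The series results concern orthogonal projections, whereas [3.4] weights the within-cell cross products of a cell of size $\ell\ge2$ by $\ell^2/(\ell-1)^2$. Cattaneo, Jansson and Newey allow the number of controls to be proportional to $n$, but they restrict conditional fourth moments. Their theorems thus do not contain Theorem 2. Our proof also needs no count of the cells and no CLT for quadratic forms or triangular arrays.

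DM's corollary on smoothed weights follows as in their paper. Suppose that the distances between points of $\mathcal D$ are bounded away from zero, that $\psi$ has bounded support and $\psi(0)\ne0$, and that $h_n\to0$. For all large $n$ we have $\psi((z-z')/h_n)=\psi(0)1(z=z')$ on $\mathcal D\times\mathcal D$, so smoothing with $\psi$ does not change the estimates.

## 4. THE PARTIALLY LINEAR MODEL WITH MIXED REGRESSORS

Now replace [2.1] by

$$Z=(D,S),\quad D\text{ is discrete},\quad S\in\mathbb R^q\text{ has density }f(d,\cdot)\text{ given }D=d. \tag*{[4.1]}$$

Take a product kernel $K(u)=k(u_1)\cdots k(u_q)$, bandwidths $a=a_n>0$ and trimming values $b=b_n>0$. DM use the estimates [3.4] with

$$\begin{gathered}K_{ij}=a^{-q}K\big((S_j-S_i)/a\big)\,1(j\ne i,\ D_j=D_i),\qquad \hat f_i=n^{-1}\sum_jK_{ij},\\ \hat m_{\zeta i}=(n\hat f_i)^{-1}\sum_jK_{ij}\zeta_j,\qquad I_i=1(\hat f_i>b).\end{gathered} \tag*{[4.2]}$$

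Fix an integer $\lambda\ge1$. Call a real function $g$ *smooth with envelope $G$* if there is $\rho>0$ such that, for every $z=(d,s)$,

$$|g(d,s+h)-Q_z(h)|\le G(z)\|h\|^\lambda\qquad\text{for }\|h\|<\rho,$$

where $Q_z$ is a polynomial of degree less than $\lambda$ whose coefficients are at most $G(z)$ in absolute value. In particular, $Q_z(0)=g(z)$ and $|g|\le G$. We assume that

$$\begin{gathered}f\text{ is smooth with a constant envelope;}\\ \theta\text{ and the components of }m_X\text{ are smooth with an envelope }G,\quad EG(Z)^2<\infty;\end{gathered} \tag*{[4.3]}$$

$$k\text{ is bounded and even},\quad \int|u|^\lambda|k(u)|\,du<\infty,\quad \int u^jk(u)\,du=1(j=0)\ \ (0\le j<\lambda); \tag*{[4.4]}$$

$$b\to0,\qquad nb^{-4}a^{4\lambda}\to0,\qquad nb^4a^{2q}\to\infty. \tag*{[4.5]}$$

**THEOREM 3:** *If [3.1]–[3.3], [4.1] and [4.3]–[4.5] hold and $E\|X\|^4<\infty$, then the conclusions of Theorem 2 hold for the estimates based on [4.2].*

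PROOF: In the appendix. ∎

DM take $\lambda=tq$ for an integer $t$, with the rates [4.5]. They use Robinson's (1988) smoothness classes, with constants (the radius and the moment bounds) independent of $d$, and a kernel of order $2tq$ in his sense. These assumptions imply [4.3] and [4.4]. They also require $U$ to be independent of $(X,Z)$, which is not needed here. For continuous regressors, independence was relaxed earlier by Li (1996). The bias and trimming calculations in our proof are standard ones, going back at least to Robinson (1988), and are written out in full.

## APPENDIX

### Proof of Theorem 1

Put $e_0(z)=\|m_\zeta(z)\|^r$. For $\ell\ge1$, put $e_\ell(z)=E\|\bar\eta_\ell\|^r$, where $\bar\eta_\ell$ is the mean of $\ell$ independent draws from the law of $\zeta-m_\zeta(z)$ given $Z=z$. Convexity gives $e_\ell\le e_1$ for $\ell\geq1$, and the law of large numbers in $L^r$ gives $e_\ell(z)\to0$.

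Conditioning on $Z_1,\dots,Z_n$ shows that the expectation in the theorem equals $E[e_{N_1}(Z_1)]$. The integrand tends to zero a.s. by [2.3], and it is dominated by the integrable variable $e_0(Z_1)+e_1(Z_1)$. ∎

### Proof of Theorem 2

Let $\hat{\mathbf V}$ have rows $I_i\hat\epsilon_{Xi}'$, and let $\hat{\mathbf U}$ have entries $I_i(\hat\epsilon_{Yi}-\beta'\hat\epsilon_{Xi})$. The theorem reduces to

$$\|\hat{\mathbf V}-\mathbf V\|^2+\|\hat{\mathbf U}-\mathbf U\|^2=o_p(n), \tag*{[A.1]}$$

$$\hat{\mathbf V}'\hat{\mathbf U}-\mathbf V'\mathbf U=o_p(n^{1/2}). \tag*{[A.2]}$$

Indeed, [A.1], the Cauchy–Schwarz inequality and the law of large numbers give $\hat\Phi=\hat{\mathbf V}'\hat{\mathbf V}/n\to_p\Phi$ and $\|\hat{\mathbf U}\|^2/n\to_p\sigma^2$. The vectors $V_iU_i$ are i.i.d. with mean zero and covariance $\sigma^2\Phi$. So [A.2] and the CLT give

$$n^{1/2}(\hat\beta-\beta)=\hat\Phi^{-1}n^{-1/2}\hat{\mathbf V}'\hat{\mathbf U}\to_dN(0,\sigma^2\Phi^{-1}).$$

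Consequently $\hat\sigma=n^{-1/2}\|\hat{\mathbf U}-\hat{\mathbf V}(\hat\beta-\beta)\|\to_p\sigma$, and Slutsky's lemma yields the studentized limit.

We obtain [A.1] and [A.2] from two properties of $W$.

**Proposition 2.1.** *(a) $\|WM\|\le\|M\|$ for every matrix $M$ with $n$ rows.*

*(b) If $E[\zeta|Z]=0$ and $E\|\zeta\|^2<\infty$, then $E\|W\boldsymbol\zeta\|^2=o(n)$.*

PROOF: The rows and columns of $W$ sum to one. Writing $M_j$ for the rows of $M$, Jensen's inequality gives $\|WM\|^2\le\sum_{i,j}W_{ij}\|M_j\|^2=\|M\|^2$.

Given $Z_1,\dots,Z_n$, the matrix $W$ is fixed and the $\zeta_j$ are independent and centred. Hence

$$\frac1nE\|W\boldsymbol\zeta\|^2=\frac1n\sum_{j}E\Big[\|\zeta_j\|^2\sum_iW_{ij}^2\Big]=E\,\frac{\|\zeta_1\|^2}{\max(N_1,1)}\to0,$$

by [2.3] and dominated convergence. ∎

By [2.4], row $i$ of $(\mathbf I-W)\boldsymbol\zeta$ is the trimmed residual $I_i\hat\epsilon_{\zeta i}'$. Since $\mathbf I-W$ annihilates functions of $Z$,

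$$\hat{\mathbf V}=(\mathbf I-W)\mathbf V,\qquad\hat{\mathbf U}=(\mathbf I-W)\mathbf U .$$

Thus [A.1] follows from (b), applied to $V$ and $U$.

By symmetry of $W$, the left side of [A.2] equals $H'\mathbf U$, where $H=(W-2\mathbf I)W\mathbf V$. Given all the $(X_i,Z_i)$, the matrix $H$ is fixed, while $\mathbf U$ has mean zero and covariance $\sigma^2\mathbf I$. By (a) and (b),

$$E\|H'\mathbf U\|^2=\sigma^2E\|H\|^2\le9\sigma^2E\|W\mathbf V\|^2=o(n).$$

This proves [A.2], and with it Theorem 2. ∎

### Proof of Theorem 3

The reduction to [A.1] and [A.2] did not involve the form of the weights, so we only need to verify these two statements for [4.2].

Let $J=\operatorname{diag}(I_1,\dots,I_n)$, $L_{ij}=I_iK_{ij}/(n\hat f_i)$ and $A=J-L$. The trimmed residuals of $\zeta$ are the rows of $A\boldsymbol\zeta$. Write $\pi_d=P(D=d)$, and let $C$ denote constants that depend on neither $n$ nor the point of evaluation. Since $f$ is bounded and $K$ is even and square integrable,

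$$K_{ij}=K_{ji},\qquad|L_{ij}|\le|K_{ij}|/(nb),\qquad E[K_{12}^2|Z_1]\le Ca^{-q}. \tag*{[A.3]}$$

By [4.5], we have $a\to0$, $na^q\to\infty$ and

$$b^{-2}(a^{-q}+na^{2\lambda})=o(n^{1/2}). \tag*{[A.4]}$$

**Proposition 3.1.** *For $\zeta=V$ and $\zeta=U$,*

$$E\|L\boldsymbol\zeta\|^2+E\|L'\boldsymbol\zeta\|^2=o(n^{1/2}),\qquad E\|(\mathbf I-J)\boldsymbol\zeta\|^2=o(n).$$

PROOF: Cross terms vanish given $Z_1,\dots,Z_n$. By [A.3], each of the first two expectations is therefore at most $b^{-2}E[K_{12}^2\|\zeta_1\|^2]\le Cb^{-2}a^{-q}$. Now apply [A.4].

Given $Z_1=z=(d,s)$, the variance of $\hat f_1$ is at most $C/(na^q)\to0$. Its mean is

$$(1-n^{-1})\,\pi_d\int K(u)f(d,s+au)\,du\to\pi_df(z),$$

because $f(d,\cdot)$ is bounded and continuous. The limit is positive for almost every value of $Z_1$, and $b\to0$. Hence $I_1\to_p1$, and $E[(1-I_1)\|\zeta_1\|^2]\to0$ by dominated convergence. ∎

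**Proposition 3.2.** *Let $g$ be $\theta$ or a component of $m_X$, and let $\mathbf g$ have entries $g(Z_i)$. Then $E\|A\mathbf g\|^2=o(n^{1/2})$.*

PROOF: Put $\Delta_j=K_{1j}\{g(Z_j)-g(Z_1)\}$ and $B(z)=E[\Delta_2|Z_1=z]$. We have $|(A\mathbf g)_1|\le(nb)^{-1}|\sum_{j\ge2}\Delta_j|$, and these summands are i.i.d. given $Z_1$. Therefore

$$E\|A\mathbf g\|^2\le b^{-2}\{E\Delta_2^2+nEB(Z)^2\}.$$

By [A.3], $E\Delta_2^2\le4E[K_{12}^2g(Z_1)^2]\le Ca^{-q}$. In view of [A.4], it remains to show that $EB(Z)^2\le Ca^{2\lambda}$.

Multiply the expansions of $g-g(z)$ and $f$ at $z=(d,s)$, and collect the terms of degree less than $\lambda$ in a polynomial $P_z$. It has no constant term, and its coefficients are bounded by $CG(z)$. For every $h\in\mathbb R^q$,

$$\big|\{g(d,s+h)-g(z)\}f(d,s+h)-P_z(h)\big|\le C\|h\|^\lambda\{G(z)+|gf|(d,s+h)\}.$$

For $\|h\|<\rho$ this follows from [4.3]. For $\|h\|\ge\rho$, bound each term on the left separately and use $\|h\|^j\le C\|h\|^\lambda$ for $0\le j<\lambda$.

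By [4.4], $\int K(u)P_z(au)\,du=0$ and $\int|K(u)|\|u\|^\lambda du<\infty$. Thus

$$\begin{aligned}|B(z)|&=\pi_d\Big|\int K(u)\{g(d,s+au)-g(z)\}f(d,s+au)\,du\Big|\\&\le Ca^\lambda\int|K(u)|\,\|u\|^\lambda\{G(z)+|gf|(d,s+au)\}\,du .\end{aligned}$$

Since $f$ is bounded, for every $h$ we have

$$E[(gf)^2(D,S+h)]\le C\sum_d\pi_d\int(g^2f)(d,s+h)\,ds=C\,Eg(Z)^2 .$$

Minkowski's integral inequality now gives $EB(Z)^2\le Ca^{2\lambda}$. ∎

To finish, let $\mathbf m_X$ and $\boldsymbol\theta$ stack the values $m_X(Z_i)$ and $\theta(Z_i)$. Then

$$\hat{\mathbf V}=J\mathbf V+R,\qquad\hat{\mathbf U}=J\mathbf U+T,\qquad\text{where}\quad R=A\mathbf m_X-L\mathbf V,\quad T=A\boldsymbol\theta-L\mathbf U .$$

The two propositions give $E\|R\|^2+E\|T\|^2=o(n^{1/2})$ and $E\|\hat{\mathbf V}-\mathbf V\|^2+E\|\hat{\mathbf U}-\mathbf U\|^2=o(n)$. The latter implies [A.1].

Since $J\hat{\mathbf V}=\hat{\mathbf V}$ and $JT=T$,

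$$\hat{\mathbf V}'\hat{\mathbf U}-\mathbf V'\mathbf U=H'\mathbf U+R'T+\mathbf V'A\boldsymbol\theta,\qquad H=\hat{\mathbf V}-\mathbf V-L'\mathbf V .$$

The matrix $H$ depends only on the $(X_i,Z_i)$, so $E\|H'\mathbf U\|^2=\sigma^2E\|H\|^2=o(n)$. Next, $\|R'T\|\le\|R\|\,\|T\|=o_p(n^{1/2})$.

For the last term, put $v_i=E[\|V_i\|^2|Z_i]$, so that $Ev_i^2\le E\|V\|^4<\infty$. Then

$$E\big[\|\mathbf V'A\boldsymbol\theta\|^2\,\big|\,Z_1,\dots,Z_n\big]=\sum_iv_i(A\boldsymbol\theta)_i^2\le\Big(\sum_iv_i^2\Big)^{1/2}\|A\boldsymbol\theta\|^2=O_p(n^{1/2})\,o_p(n^{1/2}).$$

The conditional Markov inequality gives $\mathbf V'A\boldsymbol\theta=o_p(n^{1/2})$, and [A.2] follows. ∎

## REFERENCES

Cattaneo, M. D., M. Jansson and W. K. Newey (2018a): "Alternative asymptotics and the partially linear model with many regressors," *Econometric Theory*, 34, 277–301. arXiv:1505.08120.

Cattaneo, M. D., M. Jansson and W. K. Newey (2018b): "Inference in linear regression models with many covariates and heteroscedasticity," *Journal of the American Statistical Association*, 113, 1350–1361. arXiv:1507.02493.

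Delgado, M. A. and J. Mora (1993): "Inference on semiparametric models with discrete regressors," working paper, Universidad Carlos III de Madrid.

Delgado, M. A. and J. Mora (1995): "Nonparametric and semiparametric estimation with discrete regressors," *Econometrica*, 63, 1477–1484. (The comparisons above are with the working paper; the proofs in this article were not consulted.)

Donald, S. G. and W. K. Newey (1994): "Series estimation of semilinear models," *Journal of Multivariate Analysis*, 50, 30–40.

Li, Q. (1996): "On the root-N-consistent semiparametric estimation of partially linear models," *Economics Letters*, 51, 277–285.

Robinson, P. M. (1988): "Root-N-consistent semiparametric regression," *Econometrica*, 56, 931–954.

Speckman, P. (1988): "Kernel smoothing in partial linear models," *Journal of the Royal Statistical Society, Series B*, 50, 413–436.

Stone, C. J. (1977): "Consistent nonparametric regression," *Annals of Statistics*, 5, 595–620.
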